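# Cyclic Subgradient Projections Need Not Converge Strongly, Even for Two Linear Equations

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $H$ be a separable infinite-dimensional real Hilbert space. A solvable finite system of bounded linear equations $A_ix=y_i$ can be treated by applying the subgradient projections of the functionals $\|A_ix-y_i\|$ in cyclic order. The iterates are Fejér-monotone and converge weakly. We prove a converse. Every sequence which converges weakly to a point, with nonincreasing distances to it, is up to an arbitrarily small uniform error a subsequence of the iterates for some system having this point as its only solution. Two equations suffice for the unrelaxed method, and finitely many for each fixed relaxation parameter in $(0,2)$. The operators can be chosen injective and compact. Consequently strong convergence can also fail for cyclic subgradient projections on finitely many convex quadratic inequalities, and for extrapolated block projections on four closed subspaces.*

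Mathematics Subject Classification: 65J10, 47J26, 65K05, 90C25

## 1 Introduction

The subgradient projections of Eremin [11] and Polyak [21] replace the metric projection onto a level set by an explicit step. For a system of inequalities they are commonly applied in cyclic order (Censor and Lent [8]). In Hilbert space this gives weak convergence under mild boundedness conditions [3]. Schott [23] studied strong convergence for methods
$$x_{k+1}\in T(x_k-\Lambda_kt(x_k)),\tag{1.1}$$
where $t$ is a Fejér-kernel, for instance a subgradient step, and $T$ is any Fejér-monotone mapping. His main hypothesis, zero-normality, requires that small steps occur only near the solution set. Hypotheses of this kind are in general not available for ill-posed problems.

For linear problems one expects to manage without them. Cyclic metric projections onto closed subspaces always converge strongly (von Neumann [18], Halperin [12]). This remains true for almost cyclic order [22], for symmetric convex sets [1], and for sets which are quasi-symmetric about a common point (Borodin and Kopecká [5]). The accelerated method FISTA also converges strongly in the affine-quadratic case [2].

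The known counterexamples fit this picture. Hundal's example [14] and its recent successors [4], [7] use specially constructed nonsymmetric cones. The examples of Paszkiewicz [19] and of Kopecká and Müller [16] use subspaces, but they need an irregular order with unbounded gaps.

We show that the expectation is wrong for subgradient projections. For a solvable system $A_ix=y_i$ $(i=0,\dots,r-1)$ the cyclic method reads
$$x_{k+1}=x_k-\lambda\,\frac{\|A_ix_k-y_i\|^2}{\|A_i^*(A_ix_k-y_i)\|^2}\,A_i^*(A_ix_k-y_i),\qquad i\equiv k \pmod r.\tag{1.2}$$
For $r=1$ and $\lambda=1$ this is the minimal error method, which converges strongly. For several equations, strong convergence theorems for methods of this type, such as those in [10] and [17], work with bounded step lengths.

Our main result, Theorem 5.1, concerns separable infinite-dimensional spaces, a fixed $\lambda\in(0,2)$ and $r\ge r_0(\lambda)$ equations, where $r_0(1)=2$. It says that Fejér-monotonicity and weak convergence are, up to arbitrarily small uniform errors, the only restrictions on subsequences of (1.2).

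In particular, for $\lambda=1$ there are two equations with the following properties. They have the same unique solution, and the method converges strongly to it when applied to either one alone. When the equations are used alternately from a suitable starting point, the error never falls below 99 percent of its initial value. To our knowledge this is the first failure of strong convergence for a classical projection method with both linear data and cyclic order. It also shows that some restriction on the step lengths is necessary.

The proof has two parts. Section 3 follows a prescribed sequence by projections taken from two decreasing chains of subspaces. Turning a vector with little loss through many nearby lines, and producing the required projections by long alternating products, are ideas from [14], [19], [16]. Section 4 realizes such a process, whatever its order, inside an exact orbit of the cyclic method. We first construct the Gram matrix of the orbit and then the operators. This point of view comes from performance estimation (see [6]), and the last step uses a construction for positive extensions due to Sebestyén [24].

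## 2 Subgradient projections for linear equations

All Hilbert spaces are real, and $\mathbb N=\{0,1,2,\dots\}$. We write $P_X$ for the orthogonal projector onto a closed subspace $X$.

Let $A_0,\dots,A_{r-1}$ be bounded linear operators from $H$ into Hilbert spaces, and let the system $A_ix=y_i$ be solvable. After a translation we may assume that all $y_i$ vanish. We put
$$M=\bigcap_i\ker A_i,\qquad B_i=A_i^*A_i,\qquad b(x)=\max_i\|A_ix\|,$$
$$\gamma_i(x)=\frac{(B_ix,x)}{\|B_ix\|^2},\qquad t_i(x)=\gamma_i(x)B_ix,\tag{2.1}$$
with $\gamma_i(x)=0$ if $A_ix=0$. Otherwise $\gamma_i(x)\ge\|A_i\|^{-2}$. In the terminology of [23], $t_i$ is the Fejér-kernel of the convex functional $\|A_ix\|$. Throughout, $\lambda\in(0,2)$ is fixed, and $[k]\in\{0,\dots,r-1\}$ denotes the residue of $k$ modulo $r$.

**Method 2.1:** $\quad x_0\in H,\quad x_{k+1}=x_k-\lambda\,t_{[k]}(x_k),\quad k\in\mathbb N.$

For comparison we also admit other orders and shorter steps:
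$$x_{k+1}=x_k-\tau_kB_{i(k)}x_k,\qquad 0\le\tau_k\le\lambda\gamma_{i(k)}(x_k).\tag{2.2}$$
With $\varrho_k=\|A_{i(k)}x_k\|$, expansion of the squares gives, for $x\in M$,
$$\|x_{k+1}-x_k\|^2\le\lambda\tau_k\varrho_k^2,\qquad \|x_{k+1}-x\|^2\le\|x_k-x\|^2-(2-\lambda)\tau_k\varrho_k^2.\tag{2.3}$$
Thus $(x_k)$ is *$M$-Fejér-monotone*, that is, its distance to each point of $M$ is nonincreasing. Moreover $\sum_k\tau_k\varrho_k^2<\infty$.

**Lemma 2.2.** *In (2.2) let $i(k)=[k]$, and let $\tau_k\ge\tau>0$ whenever $\varrho_k\ne0$. Then $\sum_kb(x_k)^2<\infty$, and $(x_k)$ converges weakly to an element of $M$. This applies in particular to Method 2.1.*

**Proof.** By (2.3) the sequences $(\varrho_k)$ and $(\|x_{k+1}-x_k\|)$ are square summable. The first assertion follows from
$$b(x_n)\le\sum_{k=n}^{n+r-1}\Big(\varrho_k+\max_i\|A_i\|\,\|x_{k+1}-x_k\|\Big).$$
Hence all weak accumulation points lie in $M$. An $M$-Fejér-monotone sequence is bounded and has at most one weak accumulation point in $M$ (see [3]). ■

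The next result shows which changes of Method 2.1 guarantee strong convergence. Its proof is a classical argument (compare [15], [13]).

**Theorem 2.3.** *Let one of the following assumptions hold in (2.2):*

(A1) $\ \varrho_k=b(x_k)$ *and* $\tau_k=\lambda\gamma_{i(k)}(x_k)$ *for all $k$;*

(A2) $\ i(k)=[k]$ *and* $\tau_k=\min\{\lambda\gamma_{[k]}(x_k),\Gamma_k\}$, *where* $0<\Gamma_0\le\Gamma_1\le\dots$ *and* $\sum_{k\ge1}1/(k\Gamma_k)=\infty$.

*Then $(x_k)$ converges strongly to an element of $M$. In particular, Method 2.1 converges strongly for $r=1$.*

**Proof.** In both cases $\sum_kb(x_k)^2<\infty$, by (2.3) and Lemma 2.2 respectively. Put $\eta_m=\sum_{k\ge m}\tau_k\varrho_k^2$. For $m<n$ we have
$$|(x_m-x_n,x_n)|\le b(x_n)\sum_{k=m}^{n-1}\tau_k\varrho_k .\tag{2.4}$$
Under (A1) there are infinitely many $n$ with $b(x_n)\le\varrho_k$ for all $k<n$. For these $n$ the right-hand side of (2.4) is at most $\eta_m$. Under (A2) there are infinitely many $n$ with $n\Gamma_nb(x_n)^2\le1$. For these $n$ it is at most $\sqrt{\eta_m}$, by Schwarz's inequality. So for arbitrarily large $n$ and all $m<n$,
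$$\|x_m-x_n\|^2\le\|x_m\|^2-\lim_k\|x_k\|^2+2\max\{\eta_m,\sqrt{\eta_m}\}.$$
This bound is independent of $n$ and tends to $0$ as $m\to\infty$. Hence $(x_k)$ is a Cauchy sequence, and $b$ vanishes at its limit. ■

From now on $H$ is separable and infinite-dimensional.

## 3 Elimination sequences

We introduce an auxiliary process on which no cyclic order is imposed. Let $H_0$ be a closed subspace of $H$ with two orthonormal bases $(n^0_m)_{m\in\mathbb N}$ and $(n^1_m)_{m\in\mathbb N}$. For $i=0,1$ and $z\in H_0$ put
$$X^i_m=\overline{\operatorname{span}}\{n^i_l:l\ge m\},\qquad \nu_i(z)=\sup\{m:z\in X^i_m\}.$$
So $\nu_i(z)$ is the index of the first nonzero coefficient of $z$ in the $i$-th basis, and $\nu_i(0)=\infty$.

**Definition 3.1.** An *$i$-elimination* replaces $z\ne0$ by $z-(z,n)n$, where $n=n^i_{\nu_i(z)}$. A sequence $(\zeta_s)$ in $H_0$ is an *elimination sequence* if it has the following two properties.

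a) Each $\zeta_{s+1}$ equals $\zeta_s$ or arises from it by a $0$-elimination or a $1$-elimination.

b) $\nu_0(\zeta_s)\to\infty$ and $\nu_1(\zeta_s)\to\infty$.

We call a sequence of vectors *locally finite* if each of its terms is orthogonal to all but finitely many terms. We first follow a given sequence by projections onto lines.

**Lemma 3.2.** *Let $(g_j)$ converge weakly to $0$, with $\frac12\ge\|g_0\|\ge\|g_1\|\ge\dots$, and let $0<\varepsilon\le\frac12$. Then there are unit vectors $w_p$ $(p\in\mathbb N)$, a number $\alpha\in(0,1]$ and indices $0=p_0<p_1<\dots$ with the following properties.*

a) *$(w_p)$ is locally finite and has a biorthogonal sequence $(w_p^*)$. Its closed span has infinite codimension.*

b) *The vectors $u_0=\alpha w_0$, $u_p=(u_{p-1},w_p)w_p$ satisfy $\|u_{p_j}-g_j\|\le5\varepsilon$ for all $j$.*

**Proof.** 1. Fix an orthonormal basis of $H$. By weak convergence there are finite intervals of indices, with left endpoints tending to infinity, such that the truncation $g_j'$ of $g_j$ to the $j$-th interval satisfies $\|g_j-g_j'\|\le\varepsilon$.

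Each index lies in only finitely many of these intervals. Hence we can choose inductively an infinite set of indices which meets each interval at most once. Divide this set into groups of a fixed size $N\ge\varepsilon^{-2}$. For each group form the normalized sum of the corresponding basis vectors, and let $W$ be the closed span of these sums. Then $P_Wg_j'$ is a multiple of a single sum, and $\|P_Wg_j'\|\le N^{-1/2}\le\varepsilon$.

The vectors $g_j''=g_j'-P_Wg_j'$ are orthogonal to $W$ and have finite supports. Each index belongs to only finitely many supports, so $(g_j'')$ is locally finite. Furthermore
$$\|g_j-g_j''\|\le2\varepsilon,\qquad 0\le\|g_j\|^2-\|g_j''\|^2\le2\varepsilon^2 .$$

Choose an orthonormal sequence $e_0,e_0',e_1,e_1',\dots$ in $W$ whose closed span has infinite codimension in $W$. Put $\tilde g_j=g_j''+\alpha_je_j$, where $\alpha_j>0$ is determined by
$$\|\tilde g_j\|^2=\|g_j\|^2+2^{-j}\varepsilon^2.$$
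Then $\alpha_j^2\le3\varepsilon^2$, so $\|\tilde g_j-g_j\|\le4\varepsilon$. The sequence $(\tilde g_j)$ is locally finite and linearly independent. Its norms decrease strictly, and $\alpha:=\|\tilde g_0\|\le1$.

2. Let $\omega$ be the angle between $\tilde g_j$ and $\tilde g_{j+1}$. Divide it into $n$ equal parts, and project $\tilde g_j$ successively onto the resulting $n$ lines. We arrive at $\mu\tilde g_{j+1}$, where
$$\mu=\cos^n(\omega/n)\,\|\tilde g_j\|/\|\tilde g_{j+1}\|>1$$
for large $n$. Now project onto a line in the same plane which makes the angle $\arccos\mu^{-1/2}$ with $\tilde g_{j+1}$, and then back onto the line through $\tilde g_{j+1}$. The result is $\tilde g_{j+1}$.

Doing this for all $j$ gives a locally finite sequence of unit vectors $v_p$ with $\alpha v_0=\tilde g_0$. Successive projection onto the lines $\mathbb Rv_p$ reaches $\tilde g_j$ at an index $p_j$.

3. Put $\varepsilon_p=2^{-p-1}\varepsilon$ and
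$$w_p=v_p\cos\varepsilon_p+e_p'\sin\varepsilon_p,\qquad w_p^*=e_p'/\sin\varepsilon_p .$$
Then a) holds. We have $\|w_0-v_0\|\le\varepsilon_0$, and the projectors onto $\mathbb Rw_p$ and $\mathbb Rv_p$ differ by at most $\varepsilon_p$ in norm. Since projectors are nonexpansive, $\|u_{p_j}-\tilde g_j\|\le\sum_p\varepsilon_p=\varepsilon$. This proves b). ■

Next we obtain all these projections from two chains of subspaces.

**Lemma 3.3.** *Let $(w_p)$ and $(u_p)$ be as in Lemma 3.2, and let $H_0=\overline{\operatorname{span}}\{w_p\}$. For two suitable orthonormal bases of $H_0$ there are an elimination sequence $(\zeta_s)$ with $\zeta_0=u_0$ and indices $0=s_0<s_1<\dots$ such that $\|\zeta_{s_p}-u_p\|\le\varepsilon$ for all $p$.*

**Proof.** 1. By local finiteness we can divide $\mathbb N$ into consecutive nonempty finite intervals $I_0,I_1,\dots$ such that
$$w_p\perp w_q\qquad\text{for } p\in I_n,\ q\in I_{n'},\ n'\ge n+2.\tag{3.1}$$
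We list the elements of $\mathbb N$ in two ways:

- List $0$ is $I_1,I_0,I_3,I_2,I_5,I_4,\dots$, with each interval in increasing order.
- List $1$ is $I_0,I_2,I_1,I_4,I_3,\dots$, with each interval in decreasing order.

Two different numbers from the same interval, or from adjacent intervals, occur in opposite orders in the two lists. All other pairs occur in their natural order in both lists. Therefore
$$\text{if } p\in I_n \text{ and } q \text{ comes after } p \text{ in both lists, then } q\in I_{n'} \text{ with } n'\ge n+2.\tag{3.2}$$

2. For a finite set $F\subset\mathbb N$ we have
$$\overline{\operatorname{span}}\{w_q:q\notin F\}=\{x\in H_0:(x,w_q^*)=0\text{ for all }q\in F\},\tag{3.3}$$
since both sides are the range of the bounded projection $x\mapsto x-\sum_{q\in F}(x,w_q^*)w_q$ on $H_0$.

Let $X^i_m$ be the space (3.3) for which $F$ consists of the first $m$ terms of list $i$. Then $X^i_0=H_0$, and $X^i_{m+1}$ has codimension one in $X^i_m$. Each $w_p$ is orthogonal to $X^i_m$ for large $m$, so $\bigcap_mX^i_m=\{0\}$. Thus unit vectors $n^i_m\in X^i_m\ominus X^i_{m+1}$ form an orthonormal basis of $H_0$, in agreement with the notation above.

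3. For $p\ge1$ let $U_p$ be the closed span of $w_p$ and all $w_q$ with $q$ after $p$ in list $0$. Define $V_p$ in the same way from list $1$. These spaces belong to the chains $(X^0_m)$ and $(X^1_m)$, respectively.

By (3.3), $U_p\cap V_p$ is the closed span of $w_p$ and those $w_q$ for which $q$ comes after $p$ in both lists. By (3.1) and (3.2), the latter vectors are orthogonal to both $w_p$ and $w_{p-1}$. Hence
$$P_{U_p\cap V_p}u_{p-1}=(u_{p-1},w_p)w_p=u_p.$$
Von Neumann's theorem [18] states that $(P_VP_U)^Nx\to P_{U\cap V}x$ in norm for closed subspaces $U,V$ and every $x$. So we can choose $N_p\ge1$ with
$$\|(P_{V_p}P_{U_p})^{N_p}u_{p-1}-u_p\|\le2^{-p}\varepsilon .$$
Put $\hat u_0=u_0$ and $\hat u_p=(P_{V_p}P_{U_p})^{N_p}\hat u_{p-1}$. Then $\|\hat u_p-u_p\|\le\varepsilon$ for all $p$.

4. The projection of a point $z\in H_0$ onto $X^i_m$ is obtained by finitely many $i$-eliminations, and the intermediate points have the form $P_{X^i_l}z$. Decompose each projection of step 3 in this way, repeating the point if the projection does not move it. This gives a sequence $(\zeta_s)$ which contains $(\hat u_p)$ as a subsequence and has property a) of Definition 3.1.

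To check b), fix $m$ and put $Y=X^0_m\cap X^1_m$. By (3.3) there is $m'$ such that $X^0_{m'}$ and $X^1_{m'}$ lie in $Y$. For all large $p$, both $U_p$ and $V_p$ lie in $X^0_{m'}\cap X^1_{m'}$. So eventually each point $z$ to be projected belongs to this intersection. Then $P_{X^i_l}z$ equals $z$ for $l\le m'$ and lies in $X^i_{m'}$ for $l\ge m'$. Hence $\zeta_s\in Y$ for all large $s$. ■

## 4 Realization by the cyclic method

An elimination sequence may use one basis for a long time while the other one rests. Method 2.1 allows no rest, and it determines its own step lengths. We meet both difficulties by adding small vectors from $H_0^\perp$ on which the unwanted steps act. The Gram matrix of these vectors is built from the following data.

For $\theta\in(0,1)$ put
$$\varphi=\frac{1-\lambda+\theta^2}{(2-\lambda)\theta}.\tag{4.1}$$
Matrices are indexed by $\mathbb N$ and regarded as operators on $\ell^2$ when they are bounded. Recall that the norm of a symmetric matrix is at most the supremum of its absolute row sums.

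**Lemma 4.1.** *Let $\lambda\ne1$. There is an integer $r_0(\lambda)\ge3$ with the following property. For $r\ge r_0(\lambda)$ and $\theta=|1-\lambda|^{1/(2r)}$ there are a number $\beta>0$ with $0<\varphi\le1-\beta$ and a bounded symmetric matrix $\Phi\ge\beta I$ such that*
$$\Phi_{kk}=1,\qquad\Phi_{k,k+1}=\varphi,\qquad\Phi_{kl}=0\ \text{ for }|k-l|\ge r-1 .$$

**Proof.** We have
$$1-\varphi=\frac{(1-\theta)(\theta-1+\lambda)}{(2-\lambda)\theta}.$$
Thus $r(1-\varphi)$ has a finite positive limit as $r\to\infty$, and $0<\varphi<\cos(\pi/r)$ for all large $r$.

Let $v\in\ell^2(\mathbb Z)$ be the unit vector with $v_j$ proportional to $\sin(j\pi/r)$ for $1\le j\le r-1$, and $v_j=0$ otherwise. On its support $v_{j-1}+v_{j+1}=2\cos(\pi/r)v_j$. So the Gram matrix $\Psi$ of the shifts of $v$ satisfies $\Psi_{kk}=1$, $\Psi_{k,k+1}=\cos(\pi/r)$, and $\Psi_{kl}=0$ for $|k-l|\ge r-1$. Take $\beta=1-\varphi/\cos(\pi/r)$ and $\Phi=\beta I+(1-\beta)\Psi$. ■

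For $\lambda=1$ we put $r_0(1)=2$, $\theta=\varphi=\frac1{10}$ and $\beta=\frac12$. In this case $\Phi$ is defined in the next proof.

**Theorem 4.2.** *Assume:*

(B1) $\ \lambda\in(0,2)$, $\ r\ge r_0(\lambda)$, $\ 0<\delta\le1$;

(B2) $\ H_0$ *has infinite codimension in $H$;*

(B3) $\ (\zeta_s)$ *is an elimination sequence in $H_0$ with $\|\zeta_0\|\le1$.*

*Then there are injective positive Hilbert–Schmidt operators $A_0,\dots,A_{r-1}$ on $H$, a sequence $(x_k)$ generated by Method 2.1 for these operators, and indices $0=k_0<k_1<\dots$ such that $\|x_{k_s}-\zeta_s\|\le\delta$ for all $s$.*

**Proof.** Put $\sigma_k=\delta\theta^k$. We call $[k]$ the *colour* of the time $k$.

**1. A schedule.** We spread the eliminations over time and obtain a sequence $(z_k)$ in $H_0$ with $z_0=\zeta_0$. At an *idle* time we put $z_{k+1}=z_k$, $a_k=0$ and $\mu_k=1$.

An $i$-elimination with basis vector $n$ is carried out at successive times of colour $i$, called *active*, while all other times are idle. At an active time we put
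$$z_{k+1}=z_k-\mu_ka_kn,\qquad a_k=(z_k,n).$$
Here we take $\mu_k=1$, which completes the elimination, as soon as
$$|1-\lambda|\,a_k^2\le\tfrac\beta4(2-\lambda)\sigma_k\sigma_{k+1}.\tag{4.2}$$
Until then we take $\mu_k=\lambda$. For $\lambda=1$, condition (4.2) holds at once. For $\lambda\ne1$, each cycle multiplies its left side by $|1-\lambda|^2$ and its right side by $\theta^{2r}=|1-\lambda|$. So it holds after finitely many cycles.

After each completed elimination, and for each repetition $\zeta_{s+1}=\zeta_s$, we insert $r$ idle times. Then $z_{k_s}=\zeta_s$ for suitable $0=k_0<k_1<\dots$, and $\|z_k\|\le1$. Each intermediate point is a linear combination of the two neighbouring terms of $(\zeta_s)$. Hence $\nu_0(z_k),\nu_1(z_k)\to\infty$.

Define
$$\omega_k=\frac{\|z_k-z_{k+1}\|^2-\lambda(z_k-z_{k+1},z_k)}{2-\lambda}=\frac{\mu_k(\mu_k-\lambda)a_k^2}{2-\lambda}.$$
By (4.2) we have $|\omega_k|\le\frac\beta4\sigma_k\sigma_{k+1}$. For $\lambda=1$ all $\omega_k$ vanish.

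**2. Ranks.** Let $o_k\in\{0,1\}$ be the parity of $\lfloor k/r\rfloor$, and put
$$h(k)=\begin{cases}3\nu_{[k]}(z_k)+2&\text{if $k$ is active},\\ 3\min\{k,\nu_0(z_k),\nu_1(z_k)\}+o_k&\text{if $k$ is idle}.\end{cases}$$
Then $h(k)\in\mathbb N$ and $h(k)\to\infty$. For $[k]=[l]$ we claim
$$(z_k-z_{k+1},z_l)=\begin{cases}0&\text{if }h(k)<h(l),\\ \mu_ka_ka_l&\text{if }h(k)=h(l).\end{cases}\tag{4.3}$$
This is clear if $k$ is idle. Let $k$ be active, with colour $i$ and basis vector $n$. We always have $h(l)\le3\nu_i(z_l)+2$. So $h(k)<h(l)$ implies $\nu_i(z_l)>\nu_i(z_k)$, and hence $z_l\perp n$. If $h(k)=h(l)$, then $l$ is active with the same vector $n$. This proves (4.3).

If $r=2$, then $\lambda=1$, and the times $k$ and $k+2$ are never both active. Comparison modulo $3$ shows that
$$h(k)\ne h(k+2)\quad\text{for all $k$, if } r=2.\tag{4.4}$$

**3. A first Gram matrix.** For $\lambda\ne1$ take $\Phi$ from Lemma 4.1. For $\lambda=1$ let $\Phi$ be the symmetric matrix with $\Phi_{kk}=1$, $\Phi_{k,k+1}=\theta$,
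$$\Phi_{k,k+2}=\theta^2\quad\text{if $r=2$ and }h(k)<h(k+2),$$
and all remaining entries zero. Its off-diagonal row sums are at most $0.22$, so again $\Phi\ge\beta I$.

Let $\Xi$ arise from the matrix $(\sigma_k\sigma_l\Phi_{kl})$ by adding $\omega_k$ at the positions $(k,k+1)$ and $(k+1,k)$, for every $k$. The bound on $\omega_k$ gives
$$\big(\Xi_{kl}/(\sigma_k\sigma_l)\big)\ge\tfrac\beta2I,\tag{4.5}$$
and the matrix on the left is bounded. Moreover
$$\Xi_{kl}=\Xi_{k+1,l}\qquad\text{if }[k]=[l],\ k\ne l,\ h(k)\le h(l).\tag{4.6}$$
Indeed, for $r\ge3$ both sides vanish, because $|k-l|\ge r$ and $|k+1-l|\ge r-1$. For $r=2$ we use (4.4). Both sides then equal $\sigma_{k+2}^2$ if $l=k+2$, and both vanish otherwise.

Put
$$G^0_{kl}=(z_k,z_l)+\Xi_{kl},\qquad E^0_{kl}=G^0_{kl}-G^0_{k+1,l}.$$
The matrix $G^0$ is positive semidefinite with diagonal entries at most $2$. Hence $|E^0_{kl}|\le4$. For $[k]=[l]$, formulas (4.3) and (4.6) give
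$$E^0_{kl}=\begin{cases}0&\text{if }h(k)<h(l),\\ \mu_ka_ka_l&\text{if }h(k)=h(l),\ k\ne l,\\ \mu_ka_k^2+D_k&\text{if }k=l,\end{cases}\tag{4.7}$$
where
$$D_k=\sigma_k^2(1-\theta\varphi)-\omega_k\ge\tfrac34\beta\sigma_k^2 .$$
Finally,
$$(1-\lambda)G^0_{kk}-(2-\lambda)G^0_{k,k+1}+G^0_{k+1,k+1}=0.\tag{4.8}$$
Here the matrix $((z_k,z_l))$ contributes $(2-\lambda)\omega_k$, the added entries contribute $-(2-\lambda)\omega_k$, and $(\sigma_k\sigma_l\Phi_{kl})$ contributes $0$ by (4.1).

**4. Symmetrization.** We want selfadjoint operators which map $x_k$ to a positive multiple $c_k$ of the step $x_k-x_{k+1}$. This requires a symmetry, which we now create by a small correction.

Put $c_k=\kappa_{h(k)}/\mu_k$, where the positive numbers $\kappa_0,\kappa_1,\dots$ are chosen successively so small that
$$c_k\le2^{-k}\sigma_k^2\ \text{ for all }k,\qquad \sqrt{c_l/c_k}\le\frac\beta{128}\,2^{-k-l}\sigma_k\sigma_l\ \text{ if }h(k)<h(l).\tag{4.9}$$
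This is possible. Since $h(k)\to\infty$, each $\kappa_m$ is subject to only finitely many upper bounds, and these involve only its predecessors.

For $[k]=[l]$ and $h(k)<h(l)$ define
$$R_{kl}=R_{lk}=\frac{c_l}{c_k-c_l}\,E^0_{lk},$$
and let all other entries of $R$ be zero. Put $G=G^0+R$. The matrix $R$ vanishes on the diagonal and on pairs of different colours. So $G$ also satisfies (4.8), and for $[k]=[l]$ we have
$$S_{kl}:=c_k(G_{kl}-G_{k+1,l})=c_k(E^0_{kl}+R_{kl}).$$

Let $[k]=[l]$ and $h(k)<h(l)$. Then (4.7) gives
$$S_{kl}=\frac{c_kc_l}{c_k-c_l}\,E^0_{lk}=S_{lk}.$$
As $c_l\le c_k/2$, we have $|R_{kl}|\le8c_l/c_k$ and $|S_{kl}|\le8c_l$. By (4.9),
$$\frac{|R_{kl}|}{\sigma_k\sigma_l}\le\frac\beta{16}2^{-k-l},\qquad\frac{|S_{kl}|}{\sigma_k\sigma_l\sqrt{c_kc_l}}\le\frac\beta{16}2^{-k-l}.\tag{4.10}$$
The matrix on the right has row sums at most $\beta/8$.

On the times of one colour and one rank $m$, formula (4.7) shows that $S$ is the positive semidefinite matrix $(\kappa_ma_ka_l)$ plus the diagonal matrix with entries $c_kD_k$. Hence $S$ is symmetric on each colour class. Using (4.10) for the entries with different ranks, we obtain
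$$\sum_{k,l}S_{kl}\alpha_k\alpha_l\ge\frac\beta2\sum_kc_k\sigma_k^2\alpha_k^2\tag{4.11}$$
for every finitely supported sequence $(\alpha_k)$ on one colour class.

**5. The iterates.** By (4.5) and (4.10), the matrix
$$C=\big((\Xi_{kl}+R_{kl})/(\sigma_k\sigma_l)\big)$$
is bounded and satisfies $C\ge\frac38\beta I$. By (B2) we can identify $\ell^2$, with its standard basis $(e_k)$, with a subspace of $H_0^\perp$. Put
$$\xi_k=\sigma_kC^{1/2}e_k,\qquad x_k=z_k+\xi_k,\qquad d_k=x_k-x_{k+1}.$$
Then $(x_k,x_l)=G_{kl}$ and $\|x_k-z_k\|=\sigma_k\le\delta$. In terms of these vectors,
$$S_{kl}=c_k(d_k,x_l)\ \text{ for }[k]=[l],\qquad\|d_k\|^2=\lambda(d_k,x_k)>0.\tag{4.12}$$
The second equality is (4.8) for $G$, and the positivity follows from $S_{kk}>0$.

We also have
$$\bigcap_m\overline{\operatorname{span}}\{x_k:k\ge m\}=\{0\}.\tag{4.13}$$
Indeed, the corresponding statement holds for $(z_k)$ because $\nu_0(z_k)\to\infty$. It holds for $(\xi_k)$ because $C^{1/2}$ is invertible. Projection onto $H_0$ and $H_0^\perp$ now gives (4.13).

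**6. The operators.** Fix a colour $i$. In this step $k$ and $l$ have colour $i$. By (4.11), $S$ defines a scalar product on the finitely supported sequences. Let $K$ be the completion, and let $\chi_k\in K$ be the unit sequences.

Define $J\chi_k=c_kd_k$. This map is the composition of two maps:

- the map $(\alpha_k)\mapsto(\sqrt{c_k}\,\sigma_k\alpha_k)$ from $K$ to $\ell^2$, which is bounded by (4.11);
- the map from $\ell^2$ to $H$ which sends the $k$-th unit vector to $\sqrt{c_k}\,d_k/\sigma_k$.

The second map is a Hilbert–Schmidt operator, by (4.9) and $\|d_k\|^2\le8$. So $J$ extends to a Hilbert–Schmidt operator from $K$ to $H$. By (4.12),
$$(J^*x_l,\chi_k)_K=c_k(x_l,d_k)=S_{kl}=(\chi_l,\chi_k)_K .$$
Therefore $J^*x_l=\chi_l$ and $JJ^*x_l=c_ld_l$.

Let $L$ be the closed span of the $x_l$ of colour $i$. Since $H$ is separable, there is a positive trace class operator $F$ on $H$ with kernel $L$. Put
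$$B_i=JJ^*+F,\qquad A_i=B_i^{1/2}.$$
Then $A_i$ is a positive Hilbert–Schmidt operator, and $B_ix_l=c_ld_l$. From (2.1) and (4.12) we get
$$\lambda t_i(x_l)=\lambda\frac{(d_l,x_l)}{\|d_l\|^2}\,d_l=d_l .$$
As this holds for every colour, $(x_k)$ is generated by Method 2.1.

It remains to prove injectivity. Let $B_ix=0$. Then $x\in L$ and $J^*x=0$. Write $x$ as the limit of finite sums $\sum_k\alpha_k^{(n)}x_k$. Applying $J^*$ shows that $\sum_k\alpha^{(n)}_k\chi_k\to0$ in $K$. By (4.11), $\alpha_k^{(n)}\to0$ for each $k$. So any fixed finite set of terms can be omitted from the sums without changing the limit, and (4.13) gives $x=0$. ■

## 5 The iterative sequences of the cyclic method

We can now prove the main result.

**Theorem 5.1.** *Assume:*

(C1) $\ H$ *is a separable infinite-dimensional real Hilbert space;*

(C2) $\ \lambda\in(0,2)$ *and $r\ge r_0(\lambda)$, for instance $\lambda=1$ and $r=2$.*

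*Then the following statements about a sequence $(g_j)$ in $H$ are equivalent.*

a) *$\|g_{j+1}\|\le\|g_j\|$ for all $j$, and $(g_j)$ converges weakly to $0$.*

b) *For every $\varepsilon>0$ there are injective positive Hilbert–Schmidt operators $A_0,\dots,A_{r-1}$ on $H$, a sequence $(x_k)$ generated by Method 2.1, and indices $0=k_0<k_1<\dots$ such that*
$$\|x_{k_j}-g_j\|\le\varepsilon\quad\text{for all }j .$$

**Proof.** Let b) hold. Since $M=\{0\}$, Lemma 2.2 and (2.3) give
$$\|g_{j+1}\|\le\|g_j\|+2\varepsilon,\qquad\limsup_j|(g_j,v)|\le\varepsilon\|v\|\quad(v\in H).$$
As $\varepsilon$ is arbitrary, a) follows.

Let a) hold. The mappings $t_i$ are homogeneous, so we may assume $\|g_0\|\le\frac12$. For $0<\varepsilon\le\frac12$ apply Lemma 3.2, then Lemma 3.3, and then Theorem 4.2 with $\delta=\varepsilon$. This gives b) with $7\varepsilon$ in place of $\varepsilon$. ■

**Corollary 5.2.** *Assume* (C1) *and* (C2). *For every $x_0\ne0$ and $\varepsilon\in(0,1)$ there are injective positive Hilbert–Schmidt operators $A_0,\dots,A_{r-1}$ with the following properties.*

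1. *For each $i$, the iteration $x\mapsto x-\lambda t_i(x)$ converges strongly to $0$ from every starting point.*
2. *Method 2.1 started at $x_0$ converges weakly to $0$, but $\|x_k\|\ge(1-\varepsilon)\|x_0\|$ for all $k$.*

**Proof.** Apply Theorem 5.1 to an orthonormal sequence, with error $\varepsilon/2$. The norms of the iterates are nonincreasing, so they all lie in $[1-\varepsilon/2,\,1+\varepsilon/2]$. This gives 2) for some starting point. A scaling and an orthogonal transformation move that point to $x_0$. Assertion 1) is the case $r=1$ of Theorem 2.3. ■

The next consequence concerns differentiable constraints.

**Corollary 5.3.** *Assume* (C1), *and let $\mu\in(0,2)$. There are finitely many continuous convex quadratic functionals $f_0,\dots,f_{r-1}$ on $H$ such that the system $f_i(x)\le0$ has exactly one solution, while the method*
$$x_{k+1}=x_k-\mu\,\frac{f_{[k]}(x_k)}{\|\nabla f_{[k]}(x_k)\|^2}\,\nabla f_{[k]}(x_k)$$
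*fails to converge strongly for some starting point.*

**Proof.** For $f_i(x)=(B_ix,x)$ this is Method 2.1 with $\lambda=\mu/2$. Apply Corollary 5.2 with $r=r_0(\mu/2)$. ■

Finally we consider metric projections with the extrapolation of Pierra [20], used blockwise as in Combettes [9]. Let $M_{i,\pm}$ $(i=0,1)$ be four closed subspaces, and put $Q_{i,\pm}=I-P_{M_{i,\pm}}$.

**Method 5.4:** With $i\equiv k\pmod 2$ and $q_k=\frac12(Q_{i,+}x_k+Q_{i,-}x_k)$, put
$$x_{k+1}=x_k-L_kq_k,\qquad L_k=\frac{\|Q_{i,+}x_k\|^2+\|Q_{i,-}x_k\|^2}{2\|q_k\|^2},$$
where no step is made if $q_k=0$.

**Corollary 5.5.** *In a separable infinite-dimensional real Hilbert space there are four closed subspaces with intersection $\{0\}$ and a starting point for which Method 5.4 does not converge strongly.*

**Proof.** Take $B_0,B_1$ and $x_0$ from Corollary 5.2 with $\lambda=1$ and $r=2$. Multiplying $B_i$ by a positive number does not change $t_i$, so we may assume $\|B_i\|<1$. Put $C_i=(B_i-B_i^2)^{1/2}$. On $H\oplus H$ the operators
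$$Q_{i,\pm}=\begin{pmatrix}B_i&\pm C_i\\ \pm C_i&I-B_i\end{pmatrix}$$
are orthogonal projectors. Let $M_{i,\pm}$ be their kernels.

The mean of $Q_{i,+}$ and $Q_{i,-}$ is the injective operator $B_i\oplus(I-B_i)$. So the subspaces intersect in $\{0\}$. At a point $(x,0)$ with $x\ne0$, the direction in Method 5.4 is $(B_ix,0)$ and the factor is $\gamma_i(x)$. Hence Method 5.4 started at $(x_0,0)$ reproduces the sequence of Corollary 5.2. ■

**Remarks 5.6.**

1. If $L_k$ is replaced by $1$, Method 5.4 always converges strongly. This is case (A2) of Theorem 2.3 with $\lambda=1$ and $\Gamma_k=1$, since $L_k\ge1$. So the failure in Corollary 5.5 is caused by the extrapolation.

2. Let $\lambda=1$ and $r=2$ in Corollary 5.2. The sequence $(x_{2k})$ is generated by (1.1) with $t=t_0$, $T=I-t_1$ and $\Lambda_k=\{1\}$. All assumptions of [23, Theorem 7.2] other than zero-normality hold with $M=\{0\}$, and the same kernel gives strong convergence for $T=I$. Thus a Fejér-monotone mapping $T$ can destroy strong convergence even when both $t$ and $T$ come from linear equations.

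3. In the same example, the mapping $(I-t_1)\circ(I-t_0)$ is continuous, odd, and strongly Fejér-monotone in the sense of [23]. Hence the strong convergence theorem of [1] for odd, asymptotically regular nonexpansive mappings does not extend to mappings of this kind.

4. For $\lambda=1$ the number of equations is minimal by Theorem 2.3. That theorem also gives two remedies: use an equation with largest residual at each step, or keep the cyclic order and limit the step lengths, for instance by $\Gamma_k=\log(k+2)$. In our examples the step lengths are $\tau_k=1/c_k$, and they grow at least exponentially by (4.9).

5. We have not determined the least number of equations needed for $\lambda\ne1$. The construction uses a prescribed order, so it also leaves open whether strong convergence holds almost surely when the equations are chosen independently at random.
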